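# Calibration Without Mixing: Smooth Functionals of Rescaled Deep Trace-Class Networks with Decay $s<5/2+6/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Credible intervals for Bayesian neural networks are usually computed with samplers that are not known to have converged. We show that, for smooth linear functionals of trace-class ReLU networks of any fixed depth, convergence is unnecessary. The setting is Gaussian regression with $N$ well-spread inputs in $\mathbb R^n$, a $\beta$-Hölder truth with $\beta\le(n+3)/2$, width at least $N^3$, and a hyperprior that keeps the prior scale above an explicit floor depending on $N$ and $\beta$. The likelihood is raised to the power $1-1/\log N$, or is left untempered if the floor is set higher.

When the width-decay exponent satisfies $1/2<s<5/2+6/n$, we prove a Bernstein–von Mises theorem for the posterior. The theorem also holds for every approximation within a polynomially *growing* Kullback–Leibler divergence of the posterior, provided the output layer is drawn from its Gaussian conditional. From an explicit data-free initialization, this covers every posterior-invariant Markov chain at every iteration, particle marginal Metropolis–Hastings with a fixed temperature schedule, and mean-field variational inference for the hidden layers. In the tempered case these methods also have near-minimax risk. With one hidden layer the threshold is sharp: for $s>5/2+6/n$, an approximation in the same class has coverage tending to zero.

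## 1 Introduction

This work concerns the reliability of hierarchical Bayesian deep learning. Given data $\mathcal D$, the weights $\theta$ and a prior scale $\sigma$ have the joint posterior

$$\pi(d\theta,d\sigma\mid\mathcal D)\propto\mathcal L(\theta)\,\bar\pi(d\theta\mid\sigma)\,\pi_0(d\sigma).$$

We take $\bar\pi$ to be the trace-class neural network (TNN) prior of Sell and Singh [23], whose variances decay across the width with exponent $s$. Multilevel sequential Monte Carlo (SMC) for this prior was developed in [7]. Chada, Cotter, Law and Liang [6] extended it to the hierarchical model using particle marginal Metropolis–Hastings (PMMH) [2]. They obtain the canonical Monte Carlo rate for fixed data under a uniform ergodicity assumption. For dense networks with several hidden layers, their rate condition is $s>3/2$.

Two questions remain before the output can be trusted as uncertainty quantification. Are the credible intervals of the TNN posterior valid? Do they remain valid when the sampler has not mixed, or has been replaced by a cheaper approximation?

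On the first question, the closest work we know is that of Wang and Ročková [27]. They prove Bernstein–von Mises (BvM) theorems under spike-and-slab priors by conditioning on the hidden layers and perturbing the output layer. Liu [14] treats variable-importance functionals. We also condition on the hidden layers. The main obstacle in such arguments is the no-bias condition of Castillo and Rousseau [5]: the learned features must represent the functional of interest accurately, although nothing trained them to do so. Semiparametric BvM theory for tempered likelihoods is developed in [13].

On the second question, sampling guarantees exist in very wide regimes [20, 25] and for specially constructed priors [16]. Cold-start samplers with Gaussian priors can, however, be exponentially slow [4]. Guarantees for chains that have not mixed are studied in [15], and Kullback–Leibler (KL) bounds are known to transfer contraction rates to approximate posteriors [1, 22, 28]. Those rate bounds do not give coverage. An approximation at growing KL divergence can be almost singular to the posterior, so it need not inherit a BvM theorem.

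### 1.1 Contributions

Under the assumptions of Section 2, we prove the following.

- **Calibration at every depth.** Let $1/2<s<s^*:=5/2+6/n$. Smooth linear functionals satisfy a BvM theorem under the TNN posterior, and under every approximation with an exact output layer that lies within a polynomial KL budget (Theorem 4.1). The no-bias condition is proved. The theorem needs either slight tempering or a sufficiently high floor on $\sigma$.
- **No mixing assumption.** A data-free initialization lies within the budget, and invariant Markov chains, fixed-schedule PMMH and variational optimization stay within it. With slight tempering they also have near-minimax risk (Theorem 4.2).
- **A sharp threshold.** For one hidden layer and $s>s^*$, an approximation within the budget has asymptotic coverage zero (Theorem 4.3).

In every dimension, the window $3/2<s<s^*$ satisfies both our condition and the multilevel rate condition. It contains the value $s=2$ used in the regression experiments of [6].

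### 1.2 Outline

Section 2 sets out the model, and Section 3 describes the approximations we cover. Section 4 states the results, and Section 5 discusses their limits. Supporting results are proved in Appendix A and the main theorems in Appendix B.

## 2 Model Formulation

We observe $y_i=f_0(x_i)+\varepsilon_i$ for $i=1,\dots,N$. The inputs lie in the unit ball $\mathbb B\subset\mathbb R^n$, and the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables. Unless stated otherwise, the inputs are fixed and $\mathbb E$ averages over the noise.

We identify a function with its vector of values at the inputs. Thus $|f|$ and $f\cdot g$ denote the Euclidean norm and inner product in $\mathbb R^N$. We write $\nu(G)=\int G\,d\nu$ and $\ell=\log N$. For $\lambda\in[1/2,1]$, the likelihood is

$$\mathcal L(f)=\exp\{-\tfrac\lambda2(|y-f|^2-|\varepsilon|^2)\}.$$

The term $|\varepsilon|^2$ is a normalization that cancels from the posterior and from all algorithms.

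### 2.1 Trace-class neural network priors

The network has depth $D\ge2$, hidden width $W$, ReLU activations and a scalar output. We use the prior of [6] with a common scale $\sigma_A=\sigma_b=\sigma$. The weight variances are $\sigma^2i^{-s}$ in the first layer, $\sigma^2(ij)^{-s}$ in the middle layers and $\sigma^2j^{-s}$ in the last. The bias variances are $\sigma^2i^{-s}$.

Let $z_i^d$ be $i^{s/2}$ times the preactivation of neuron $i$ in layer $d$. By homogeneity,

$$z_i^1(x)=\sigma\Big(\xi_{i0}^1+\sum_{j\le n}\xi_{ij}^1x^{(j)}\Big),\qquad z_i^{d+1}=\sigma\Big(\xi_{i0}^{d+1}+\sum_{j\le W}j^{-s}\xi_{ij}^{d+1}(z_j^d)_+\Big),\qquad f=z_1^D,$$

where the $\xi$'s are independent standard Gaussians.

Let $\omega$ consist of $\sigma$ and the $\xi$'s of layers $1,\dots,D-1$. We write $\bar\pi$ for the joint prior, $Z=\bar\pi(\mathcal L)$ for the evidence, and $\pi=\mathcal L\bar\pi/Z$ for the posterior. The same symbols denote their $\omega$-marginals.

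### 2.2 Kernel structure

Given $\sigma$ and the layers below $d$, the vectors $z^d_j$ are independent $\mathcal N(0,K_d)$, where

$$K_1(x,x')=\sigma^2(1+x\cdot x'),\qquad K_{d+1}=\sigma^2\Big(\mathbf 1\mathbf 1^\top+\sum_{j\le W}j^{-2s}(z_j^d)_+(z_j^d)_+^\top\Big).\tag{2.1}$$

Put $K=K_D$ and $R=(K+\lambda^{-1}I)^{-1}$. Gaussian conjugacy gives

$$f\mid\omega,y\ \sim\ \mathcal N\big(y-\lambda^{-1}Ry,\ \lambda^{-1}(I-\lambda^{-1}R)\big).\tag{2.2}$$

Integrating out the output layer gives the likelihood

$$L(\omega)=\det(I+\lambda K)^{-1/2}\exp\{\tfrac\lambda2|\varepsilon|^2-\tfrac12y^\top Ry\}.\tag{2.3}$$

### 2.3 Assumptions

Fix $s>1/2$, $0<\beta\le(n+3)/2$ and $B<\infty$. Define $k$, $r$, $\tau$ and $\sigma_N$ by

$$k=\lceil N^{n/(2\beta+n)}\rceil,\qquad r=k^{-1/n},\qquad \tau^2=\frac{k^{1+3/n}}N=\sigma_N^{2D}\,k^{(1-2s)(D-1)}.\tag{2.4}$$

Here $k/N$ is of the order of the classical minimax squared risk [24]. At scale $\sigma_N$, a signal passing through the neurons beyond the first $k$ of each layer has amplitude of order $\tau$.

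**Assumption 2.1.** We have $\|f_0\|_{C^\beta(\mathbb B)}\le B$ and $N^3\le W\le\infty$. Every ball of radius $r$ contains at most $BN/k$ inputs.

**Assumption 2.2.** The hyperprior $\pi_0$ is supported on $[\sigma_N,\infty)$, and $\pi_0([\sigma_N,2\sigma_N])\ge e^{-k}$.

By Chernoff's bound, independent inputs with a bounded density satisfy the design condition, for a suitable $B$, with probability tending to one. A fixed log-normal law conditioned on $[\sigma_N,\infty)$ satisfies Assumption 2.2, because $|\log\sigma_N|=O(\ell)$.

Throughout, $N$ is sufficiently large. Constants $c,C>0$ may depend on $n,D,s,\beta,B$ and the test functions, but not on $N$, $W$ or $\lambda$.

## 3 Hierarchical Bayesian Estimation Without Mixing

### 3.1 Approximate posteriors

An *approximation* is a data-dependent law $\nu$ for $\omega$. We always complete it to a law on networks by drawing the output layer from its conditional posterior. We measure its error by

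$$\mathcal K(\nu)=\mathbb E\,\mathrm{KL}(\nu\,\|\,\pi).$$

For example, conditioning $\pi$ on a set of $\omega$'s of posterior mass at least $e^{-k}$ gives $\mathcal K\le k$. This describes a sampler trapped in an exponentially unlikely mode.

### 3.2 Initialization

Define a data-free law $\nu_0$ as follows. Draw $\sigma$ from $\pi_0$ conditioned on $[\sigma_N,2\sigma_N]$, and draw the hidden $\xi$'s from the prior. Then, for every neuron $i\le k$:

- subtract $\ell$ from $\xi^d_{i0}$, for $1\le d\le D-1$;
- subtract $\ell/\sqrt k$ from $\xi^d_{ij}$, for $k<j\le2k$ and $2\le d\le D-1$.

These shifts switch off the leading $k$ neurons of each layer. A sampler is free to switch them on again.

### 3.3 PMMH

Let $G_\sigma=L\cdot d\bar\pi(\cdot\mid\sigma)/d\nu_0(\cdot\mid\sigma)$, and fix temperatures $0=t_0<\dots<t_J=1$.

**Algorithm 1.**

1. *Inner sampler, given $\sigma$.* Draw any fixed number of particles from $\nu_0(\cdot\mid\sigma)$ and set $\hat Z=1$. For $j=1,\dots,J$:
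   - weight the particles by $G_\sigma^{t_j-t_{j-1}}$ and multiply $\hat Z$ by the average weight;
   - resample multinomially;
   - apply any Markov kernel that preserves $G_\sigma^{t_j}\nu_0(\cdot\mid\sigma)$.

   Return $\hat Z$ and a uniformly chosen particle.
2. *Outer chain.* Start with $\sigma\sim\nu_0$ and one inner run. Perform PMMH updates of $\sigma$, with prior $\pi_0$, likelihood estimate $\hat Z$ and any proposal.

The kernels may move all hidden layers. No ergodicity is required of them.

## 4 Theoretical results

### 4.1 Main results

Assumptions 2.1 and 2.2 are in force throughout this section.

**Theorem 4.1 (calibration).** *Let $1/2<s<5/2+6/n$. There is $\eta=\eta(n,D,s)>0$ with the following property. Suppose that*

$$\text{(i)}\ \ \lambda\le1-1/\ell,\qquad\text{or}\qquad\text{(ii)}\ \ \beta\le\eta.$$

*Let $\Psi$ be a matrix whose columns are finitely many fixed functions in $C^\infty(\mathbb R^n)$, with $\Psi^\top\Psi\succeq(N/B)I$. Then every approximation with $\mathcal K(\nu)\le k^{1+\eta}$ satisfies*

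$$\mathbb E\int\Big\|\mathrm{Law}(\Psi^\top f\mid\omega,y)-\mathcal N\big(\Psi^\top y,\ \lambda^{-1}\Psi^\top\Psi\big)\Big\|_{\rm TV}\,\nu(d\omega)\le Ck^{-\eta}.$$

*Proof.* See Appendix B.1. ∎

The theorem applies to $\nu=\pi$. Hence the laws of $\Psi^\top f$ under $\nu$ and under the exact posterior are within $Ck^{-\eta}$ in expected total variation.

For a column $\psi$ we have $\psi\cdot(y-f_0)\sim\mathcal N(0,|\psi|^2)$. When $\lambda\to1$, equal-tailed credible intervals for $N^{-1}\sum_i\psi(x_i)f_0(x_i)$ therefore have asymptotically exact coverage. This remains true if they are computed from a single state $\omega\sim\nu$.

Case (ii) includes the untempered posterior. It also allows any smoother truth, since $\beta$ is only a lower bound on the smoothness.

**Theorem 4.2 (algorithms and risk).** *Let $s>1/2$. There is a constant $C_1$ for which the following hold.*

*(a) We have $\mathcal K(\nu_0)\le k\ell^{C_1}$. The same bound holds for:*

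- *the law reached from $\nu_0$ after any fixed number of $\pi$-invariant Markov steps;*
- *the law of the state of Algorithm 1 at any iteration;*
- *any $\nu$ whose evidence lower bound $\nu(\log L)-\mathrm{KL}(\nu\|\bar\pi)$ is at least that of $\nu_0$, such as an optimal product law for $\sigma$ and the hidden $\xi$'s.*

*(b) For any approximation $\nu$, put $F=k\ell^{C_1}+\mathcal K(\nu)$. Then*

$$\mathbb E\,\nu(|f-f_0|^2)\le\frac{CF}{1-\lambda+\min\{1,\sqrt{F/N}\}}.$$

*Proof.* See Appendix B.2. ∎

For $\lambda=1-1/\ell$, the posterior and all the methods in (a) thus have mean squared error at most $\ell^CN^{-2\beta/(2\beta+n)}$ over the inputs. For $\lambda=1$, the bound is the square root of this rate.

Calibration extends to population averages, which involve the network away from the training inputs.

**Corollary 4.1.** *Let $1/2<s<5/2+6/n$, $\beta>n/2$ and $\lambda=1-1/\ell$. Let the inputs be independent with a law $P$ of bounded density, and let $\psi\in C^\infty$ satisfy $P(\psi^2)>0$. Let $\nu$ be $\pi$ or a method in Theorem 4.2(a), and let $\bar f$ be $f$ clipped to $[-B-1,B+1]$. Given the data and $\omega\sim\nu$, the law of*

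$$\sqrt N\int\psi\,(\bar f-f_0)\,dP-N^{-1/2}\,\psi\cdot\varepsilon$$

*converges weakly, in probability, to $\mathcal N(0,P(\psi^2))$.*

*Proof.* See Appendix B.3. ∎

### 4.2 Sharpness

**Theorem 4.3.** *Let $D=2$, $s>5/2+6/n$, $\beta\ge\max\{n,3\}/2$ and $\psi(x)=|x|^2$. Let the inputs be independent and uniform on $\mathbb B$. There are truths $f_0=t_N\psi$ with $t_N\to0$, and data-free approximations $\nu$, such that:*

- *$\mathcal K(\nu)\le k\ell^C$ for a set of inputs whose probability tends to one;*
- *$N^{-1/2}\,\psi\cdot(f-f_0)\to-\infty$ in probability when $f$ is drawn from $\nu$.*

*In particular, equal-tailed credible intervals of any fixed level have coverage tending to zero.*

*Proof.* See Appendix B.4. ∎

For $\lambda=1-1/\ell$, this approximation has near-minimax risk by Theorem 4.2(b). Accurate prediction therefore does not imply calibration.

### 4.3 Where the threshold comes from

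By (2.2), calibration requires $\psi^\top Ry=o(\sqrt N)$. We bound this bias by roughly $(k\,\psi^\top R\psi)^{1/2}$. We must therefore show that $\psi^\top R\psi\ll N/k$ for all configurations reachable within the KL budget.

The identity $z=z_+-(-z)_+$ shows that no such configuration can block the passage of first-layer features through the upper layers. It can, however, empty a region of the first layer's parameter space. For smooth $\psi$, the worst region consists of the hyperplanes at nearly a fixed distance from the origin. Emptying it makes $\psi^\top R\psi$ roughly $Nk^{-\kappa}$, where

$$\kappa=\frac{(n+3)(n+4)}{n(2\bar s+n+2)},\qquad\bar s=\max\{s,1\}.\tag{4.1}$$

We have $\kappa>1$ exactly when $s<5/2+6/n$.

## 5 Conclusion

For suitably rescaled TNN priors with $1/2<s<5/2+6/n$, valid inference on smooth linear functionals needs only an exact output layer and a crude KL bound on the hidden layers. The bound holds at initialization and is preserved by the algorithms considered here.

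The results have limits. They do not cover pointwise predictions, classification, adaptive temperature schedules or the signed multilevel estimator of [6]. The floor on $\sigma$ depends on $\beta$, so the intervals are not adaptive. The initialization is itself calibrated: we show that sampling preserves calibration, and make no claim that it improves the fit. Finally, Theorem 4.3 concerns approximations, and does not show that the exact posterior fails when $s>s^*$.

## References

1. P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.*, 2020.
2. C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.
3. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
4. A. S. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.
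5. I. Castillo and J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*, 2015.
6. N. K. Chada, S. Cotter, K. J. H. Law and X. Liang. Theoretical and practical advances in hierarchical Bayesian deep learning methodology. arXiv:2610.19074.
7. N. K. Chada, A. Jasra, K. J. H. Law and S. S. Singh. Multilevel Bayesian deep neural networks. arXiv:2203.12961.
8. P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
9. P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *JRSS B*, 2006.
10. D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
11. S. Helgason. *The Radon Transform*, 2nd ed. Birkhäuser, 1999.
12. R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge, 2013.
13. A. L'Huillier, L. Travis, I. Castillo and K. Ray. Semiparametric inference using fractional posteriors. *JMLR*, 2023.
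14. J. Z. Liu. Variable selection with rigorous uncertainty quantification using deep Bayesian neural networks. arXiv:1912.01189.
15. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions. arXiv:2405.20849.
16. C. McDonald and A. R. Barron. Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.
17. J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
18. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.
19. G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
20. L. Pezzetti, S. Favaro and S. Peluchetti. Function-space MCMC for Bayesian wide neural networks. arXiv:2408.14325.
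21. R. Parhi and R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. *JMLR*, 2021.
22. K. Ray and B. Szabó. Variational Bayes for high-dimensional linear regression with sparse priors. *JASA*, 2022.
23. T. Sell and S. S. Singh. Trace-class Gaussian priors for Bayesian learning of neural networks with MCMC. arXiv:2012.10943.
24. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
25. N. Tiwary, M. Jhajharia and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.
26. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
27. Y. Wang and V. Ročková. Uncertainty quantification for sparse deep learning. *AISTATS*, 2020.
28. F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Ann. Statist.*, 2020.

## Appendix A. Supporting results

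For a positive semidefinite matrix $M$, put $\Gamma(M)=\log\det(I+M)$, $\gamma_M=\mathcal N(0,(I+M)^{-1})$ and

$$q_M(g)=g^\top(I+M)^{-1}g=\sup_{w\ne0}\frac{(w\cdot g)^2}{w^\top(I+M)w}=\min\{|a|^2+|g'|^2:\ g=M^{1/2}a+g'\}.$$

Note that $\frac12q_K(g)\le g^\top Rg\le q_K(g)\le|g|^2$.

For $v\in\mathbb R^{n+1}$, let $\phi_v(x)=(v\cdot(x,1))_+$. Then $(z_j^1)_+=\sigma\phi_{v_j}$, where $v_j$ collects the $\xi$'s of first-layer neuron $j$. Under both $\bar\pi$ and $\nu_0$, we have $\sigma\ge\sigma_N$, and the neurons $j>k$ have the conditional laws given in Section 2.2.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$.

### A.1 From one direction to the whole kernel

The first lemma averages over Gaussian directions, in the spirit of the PAC-Bayesian eigenvalue bounds of [17, 18]. The log-determinant plays the role of the dimension.

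**Lemma A.1.** *Let $K$ be a random positive semidefinite matrix, let $T$ exceed an absolute constant, and set*

$$\mathcal A=\{w\in\mathbb R^N:\ \mathbb P(w^\top Kw\le T)\ge e^{-T}\}.$$

*With probability at least $1-2e^{-T/8}$, the following holds. If $\Gamma(K)\le T/4$, then for every $g$ and every Borel set $\mathcal G$ with $\gamma_K(\mathcal G^c)\le2e^{-T/4}$,*

$$\sqrt{Tq_K(g)}\le2\sup_{w\in\mathcal A\cap\mathcal G}|w\cdot g|.$$

*Proof.* For $w\notin\mathcal A$, the mean of $e^{-w^\top Kw/2}$ is at most $2e^{-T/2}$. Moreover,

$$\int_{\mathcal A^c}e^{-w^\top Kw/2}\,\mathcal N(0,I)(dw)=e^{-\Gamma(K)/2}\gamma_K(\mathcal A^c).$$

By Fubini's theorem and Markov's inequality, this is at most $e^{-3T/8}$ with the stated probability. If also $\Gamma(K)\le T/4$, then $\gamma_K(\mathcal A^c)\le e^{-T/4}$.

Under $\gamma_K$ we have $w\cdot g\sim\mathcal N(0,q_K(g))$. The set $\{|w\cdot g|\ge\frac12\sqrt{Tq_K(g)}\}$ therefore has mass at least $cT^{-1/2}e^{-T/8}>3e^{-T/4}$. It must meet $\mathcal A\cap\mathcal G$. ∎

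**Lemma A.2.** *Let $k\le T\le k^2$ and $\vartheta_T=(\sigma_N^2T^{1-2s})^{D-2}$. Under $\bar\pi$ or $\nu_0$, condition on $\sigma$ and the first layer. For each fixed $w$, with probability at least $1-De^{-2T}$,*

$$w^\top Kw\ge c\,\vartheta_T\,w^\top K_2w.$$

*Proof.* Let $z\sim\mathcal N(0,K_d)$ and $a^2=w^\top K_dw$. Then $|w\cdot z|\ge2a/3$ with probability at least $1/2$. Since $z=z_+-(-z)_+$ and $z$ is symmetric, $|w\cdot z_+|\ge a/3$ with probability at least $1/4$.

By Chernoff's bound, at least $8T$ of the neurons $k<j\le k+\lceil64T\rceil$ have this property, except with probability $e^{-2T}$. In that case, (2.1) gives

$$w^\top K_{d+1}w\ge c\sigma_N^2T^{1-2s}\,w^\top K_dw.$$

Apply this for $d=2,\dots,D-1$. ∎

### A.2 A ridge transform

We use the Fourier form of the relation between ReLU networks and the Radon transform [19, 21]. For $a\in[1,2]$, let

$$\Lambda_a(t)=(a-|t|)_+=(t+a)_+-2t_++(t-a)_+.$$

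For $w\in\mathbb R^N$ and $e\in S^{n-1}$, define

$$h_{a,e}(b)=\sum_iw_i\Lambda_a(e\cdot x_i-b),\qquad\hat w(\zeta)=\sum_iw_i\exp(-\mathrm i\,\zeta\cdot x_i).$$

The function $h_{a,e}$ is supported in $[-3,3]$. Its Fourier transform is $\hat\Lambda_a(u)\hat w(ue)$, where $\hat\Lambda_a(u)=4u^{-2}\sin^2(au/2)$.

Fix $\rho\in[r,1]$ and write $h_e=h_{2,e}$. Split $h_e=h_e^{\rm lo}+h_e^{\rm hi}$ into the frequencies $|u|\le1/\rho$ and $|u|>1/\rho$. Define the seminorm $S$ by $S(w)^2=\int\|h_e^{\rm hi}\|_2^2\,de$. Spherical measures are normalized to have mass one.

**Lemma A.3.** *For all $w$ and all $M\succeq0$,*

$$\int|\hat w(\zeta)|^2(1+|\zeta|)^{-n-3}d\zeta\le C\int_{S^n}(w\cdot\phi_v)^2dv,\tag{A.1}$$

$$S(w)^2\le CN\rho^{n+3}|w|^2,\qquad\gamma_M(S^2)\le CN\rho^3.\tag{A.2}$$

*Proof.* Plancherel's theorem and polar coordinates give

$$\int\|h_{a,e}\|_2^2\,de=c\int|\hat w(\zeta)|^2\hat\Lambda_a(|\zeta|)^2|\zeta|^{1-n}d\zeta.$$

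On its support, $h_{a,e}(b)$ is a combination of three terms $w\cdot\phi_{(e,-b')}$ with $|b'|\le5$. The left side is therefore at most $C\int_{S^n}(w\cdot\phi_v)^2dv$. Since $\int_1^2\hat\Lambda_a(u)^2da\ge c(1+|u|)^{-4}$, averaging over $a$ proves (A.1).

In the same way,

$$S(w)^2\le C\int_{|\zeta|>1/\rho}|\hat w(\zeta)|^2|\zeta|^{-n-3}d\zeta.$$

The second bound in (A.2) follows from $\gamma_M(|\hat w(\zeta)|^2)\le N$.

For the first bound, take $u\ge1/\rho$ and dominate the indicator of $\{|\zeta|\le u\}$ by a Gaussian. This gives

$$\int_{|\zeta|\le u}|\hat w|^2\le Cu^n\sum_{i,i'}|w_iw_{i'}|\exp(-u^2|x_i-x_{i'}|^2/2)\le Cu^nN\rho^n|w|^2.$$

The last step is Schur's test, using that every ball of radius $\rho$ contains at most $CN\rho^n$ inputs. Summing over dyadic shells finishes the proof. ∎

### A.3 Smooth functions remain representable

The next proposition is the main step. Its exceptional set is exponentially small and does not depend on $y$.

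**Proposition A.1.** *There is $C_2=C_2(n,D,s)$ with the following property. Fix $\psi\in C^\infty$ and $0<\eta\le1/(4n)$, and let $T=k^{1+\eta}$. Under $\bar\pi$ and under $\nu_0$, the event*

$$\{\Gamma(K)\le T/4,\ \ q_K(\psi)>Nk^{-\kappa+C_2\eta}\}$$

*has probability at most $2e^{-T/8}$.*

*Proof.* Write $\lesssim$ for an inequality up to a factor $k^{C\eta}$, where $C$ depends only on $n,D,s$. For large $N$, such a factor absorbs constants and powers of $\ell$. Set

$$m=\lceil k^\eta\rceil,\qquad M=m^n,\qquad\rho=k^{-(1+3/n)/(2\bar s+n+2)}.$$

Then $\rho\ge r$, and

$$\tau^{-2}\rho^{2-2\bar s}=N\rho^{n+4}=Nk^{-\kappa}.\tag{A.3}$$

Fix $w$ in the set $\mathcal A$ of Lemma A.1. We bound $|w\cdot\psi|$ in three steps, and then apply that lemma.

*Step 1: $w$ is nearly orthogonal to most neurons.* We claim that there is $A\lesssim\sqrt T/\tau$ such that, for $v\sim\mathcal N(0,I_{n+1})$,

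$$\mathbb P(|w\cdot\phi_v|>Ap^{-s})<p\qquad\text{for all }p\in[k^{-3/2},1].\tag{A.4}$$

Suppose that (A.4) fails at some $p$. The neurons $k<j\le k+\lceil16T/p\rceil$ exist because $W\ge N^3$. Except with probability $e^{-2T}$, at least $8T$ of them satisfy $|w\cdot\phi_{v_j}|>Ap^{-s}$. Then $w^\top K_2w\ge c\sigma_N^4T^{1-2s}A^2$.

By Lemma A.2 and (2.4), with probability at least $1-(D+1)e^{-2T}$,

$$w^\top Kw\ge c\,\tau^2k^{-\eta(2s-1)(D-1)}A^2.$$

Choose $A$ so that the right side equals $2T$. This contradicts $w\in\mathcal A$ and proves the claim.

Now write $v=t(e,-b')$. The Gaussian density in these coordinates is bounded below on $t\in[1,2]$, $|b'|\le5$. By homogeneity and the three-term formula for $\Lambda_2$, (A.4) gives

$$(de\otimes db)\{|h_e(b)|>CAp^{-s}\}\le p\qquad\text{for }p\in[\rho/M,1].\tag{A.5}$$

*Step 2: an $L^1$ bound in most directions.* Call $e$ *good* if $\|h_e^{\rm hi}\|_2^2\le MS(w)^2$ and

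$$\mathrm{Leb}\{b:\ |h_e(b)|>CA(2^j\rho/M)^{-s}\}\le2^j\rho\quad\text{for all }j\ge0\text{ with }2^j\rho\le1.$$

By (A.5) and Markov's inequality, the directions that are not good have measure at most $C\ell/M$.

Fix a good $e$, and let $E$ be the displayed set for $j=0$. Summing over the dyadic levels gives

$$\int_{E^c}|h_e|\le CAM^s\Big(1+\sum_j(2^j\rho)^{1-s}\Big)\lesssim A\rho^{1-\bar s}.$$

On $E$ we use the argument behind Logan's $L^1$ uncertainty principle (see [10]). Fourier inversion gives $\|h_e^{\rm lo}\|_\infty\le\|h_e\|_1/(3\rho)$. Since $\mathrm{Leb}(E)\le\rho$,

$$\int_E|h_e|\le\tfrac13\|h_e\|_1+\sqrt{\rho M}\,S(w).$$

Hence every good $e$ satisfies

$$\|h_e\|_1\lesssim\mathcal H:=A\rho^{1-\bar s}+\sqrt\rho\,S(w).$$

*Step 3: all directions.* Every $g\in C^2[-1,1]$ can be written on $[-1,1]$ as

$$g(t)=\int_{-3}^3\Lambda_2(t-b)\chi(b)\,db,\qquad\|\chi\|_\infty\le C\|g\|_{C^2}.$$

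Indeed, $\chi=-\frac12g''\mathbf 1_{[-1,1]}$ reproduces $g$ up to an affine function, while $\chi(b)=1$ and $\chi(b)=b$ produce $4$ and $4t$. Thus, for good $e$,

$$\Big|\sum_iw_i\,g(e\cdot x_i)\Big|\lesssim\|g\|_{C^2}\,\mathcal H.\tag{A.6}$$

If $n=1$, both directions are good. If $n\ge2$, the good directions form a geodesic $1/(2m)$-net, because a cap of that radius has measure at least $cm^{1-n}>C\ell/M$.

Let $g$ be a polynomial of degree at most $m$. Along any great circle, the sum in (A.6) is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality, its maximum modulus on the sphere is at most twice its supremum on the net. So (A.6) holds for all $e$.

For $|u|\le m/10$, take $g$ to be the degree-$m$ Taylor polynomial of $t\mapsto\exp(-\mathrm iut)$. Its error on $[-1,1]$ is at most $\exp(-m)$, and $\|g\|_{C^2}\le Cm^2$. Therefore

$$|\hat w(\zeta)|\lesssim\mathcal H+\exp(-m)\sqrt N|w|\qquad\text{for }|\zeta|\le m/10.$$

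We may assume that $\psi$ has compact support, so that $\hat\psi$ decays faster than any power. Also $|\hat w|\le\sqrt N|w|$ everywhere. Fourier inversion now gives

$$|w\cdot\psi|\lesssim A\rho^{1-\bar s}+\sqrt\rho\,S(w)+N^{-3}|w|\qquad\text{for all }w\in\mathcal A.\tag{A.7}$$

*Step 4: conclusion.* Let

$$\mathcal G=\{w:\ S(w)\le C\sqrt{NT\rho^{n+3}},\ |w|\le N\}.$$

Since $\rho^{-n}\le k\le T$, (A.2) and Gaussian concentration give $\gamma_K(\mathcal G^c)\le2e^{-T/4}$ for every $K$. On the event of Lemma A.1, if $\Gamma(K)\le T/4$, then (A.7) yields

$$q_K(\psi)\lesssim\tau^{-2}\rho^{2-2\bar s}+N\rho^{n+4}+N^{-4}.$$

By (A.3) and $\kappa\le4$, the right side is at most $3Nk^{-\kappa}$. ∎

### A.4 The initialization

**Lemma A.4.** *Under $\nu_0$, w.o.p., the first $k$ activations of every hidden layer vanish at all inputs, and $\Gamma(K)\le k\ell^C$. Moreover, $\nu_0(\Gamma(K))\le k\ell^C$.*

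*Proof.* Partition $\mathbb R^n$ into cubes of side $r$. Let $V\subset\mathbb R^N$ be the space of functions that are affine on each cube, so that $\dim V\le Ck$. Let $Q$ be the orthogonal projection onto $V^\perp$.

Put $\alpha=\sigma k^{1/2-s}$ and $a_d=\sigma\alpha^{d-1}$. Then $a_D\asymp\tau$. Given the lower layers, each leading neuron of layer $d$ has law $\mathcal N(\mu_d,K_d)$, where

$$\mu_1=-\sigma\ell\mathbf 1,\qquad\mu_{d+1}=-\sigma\ell\Big(\mathbf 1+k^{-1/2}\sum_{k<j\le2k}j^{-s}(z_j^d)_+\Big).$$

We show by induction that, w.o.p., the following hold for all inputs $x,x'$:

1. $K_d(x,x)\ge ca_d^2$ and $\mu_d(x)\le-c\ell\sqrt{K_d(x,x)}$;
2. $K_d(x,x)+K_d(x',x')-2K_d(x,x')\le Ca_d^2|x-x'|^2$;
3. $\operatorname{tr}(QK_d)\le\ell^Ca_d^2Nr^3$.

These are immediate for $d=1$. Assume them at layer $d$. By item 1, the leading $k$ activations vanish w.o.p.

For independent standard Gaussians $g_j$, except with probability $e^{-ck}$, we have $\sum_{j>k}j^{-2s}g_j^2\le Ck^{1-2s}$, and $g_j\ge1$ for at least $ck$ indices in $(k,2k]$. Applying this at each input gives

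$$K_{d+1}(x,x)\asymp\sigma^2+\alpha^2K_d(x,x),\qquad\mu_{d+1}(x)\le-c\ell\big(\sigma+\alpha\sqrt{K_d(x,x)}\big).$$

This proves item 1 at layer $d+1$. Applying the same upper bound to each difference $z_j^d(x)-z_j^d(x')$ proves item 2, since ReLU is 1-Lipschitz.

For item 3, we must bound $\sigma^2\sum_{j>k}j^{-2s}|Q(z_j^d)_+|^2$. Let $\operatorname{osc}(z)$ be the largest difference between the values of $z$ at two inputs in one cube. Then $|Qz_+|^2\le N\operatorname{osc}(z)^2$.

Call $z$ *tame* if $\operatorname{osc}(z)\le\ell a_dr$. By item 2 and Gaussian tails, the expected contribution of the neurons that are not tame is at most $e^{-c\ell^2}a_{d+1}^2Nr^3$. By Markov's inequality, they contribute at most $a_{d+1}^2Nr^3$ w.o.p.

Let $z$ be tame. On a cube where $z$ has constant sign, $z_+$ equals $z$ or $0$. On any other cube, $|z|\le\ell a_dr$ at every input. Hence

$$|Qz_+|^2\le|Qz|^2+\ell^2a_d^2r^2\,\#\{i:|z(x_i)|\le\ell a_dr\}.$$

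By items 1 and 3, the right side has mean at most $\ell^Ca_d^2Nr^3$.

The tame contributions to the sum are independent. Each is at most $\sigma^2k^{-2s}\ell^2a_d^2Nr^2\le\ell^2a_{d+1}^2Nr^3$, because $kr\ge1$. Chernoff's bound now proves item 3 at layer $d+1$.

Finally, Fischer's determinant inequality [12] gives

$$\Gamma(K)\le\dim V\cdot\log(1+\operatorname{tr}K)+\operatorname{tr}(QK).$$

We have $a_D^2Nr^3\asymp k$. Taking second moments layer by layer gives $\nu_0(\operatorname{tr}K)\le N^C$, so $\log(1+\operatorname{tr}K)\le\ell^2$ w.o.p. Thus $\Gamma(K)\le k\ell^C$ w.o.p. The bound on the mean follows from Cauchy–Schwarz, since $\nu_0(\Gamma(K)^2)\le N^C$. ∎

**Proposition A.2.** *There is $C_1$ such that $\mathcal K(\nu_0)\le k\ell^{C_1}$ and $0\le\mathbb E(-\log Z)\le k\ell^{C_1}$.*

*Proof.* We first show that $\nu_0(q_K(f_0))\le k\ell^C$.

*Reduction to the first layer.* Take $T=k\ell^C$ large enough that $\Gamma(K)\le T/4$ w.o.p. Condition on $\sigma$ and the first layer, and put $M=\vartheta_TK_2$. By Lemma A.2, the corresponding set $\mathcal A$ lies in $\{w:w^\top Mw\le CT\}$.

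Lemma A.1, with $\mathcal G=\mathbb R^N$, then gives $q_K(M^{1/2}a)\le C|a|^2$ for all $a$, w.o.p. By the minimum formula for $q_M$,

$$q_K(f_0)\le Cq_M(f_0).\tag{A.8}$$

*The first layer.* We use the leverage-score method of [3]. Let $J=\lceil k\ell^2\rceil$ and $\hat v=v/|v|$, and put

$$\hat\Sigma=\frac{\tau^2}J\sum_{k<j\le k+J}\mathbf 1_{\{|v_j|\ge1\}}\phi_{\hat v_j}\phi_{\hat v_j}^\top.$$

Its mean is $\Sigma=c\tau^2\int_{S^n}\phi_v\phi_v^\top dv$. By (2.1) and (2.4), $M\succeq\ell^{-C}\hat\Sigma$.

Fix a unit vector $v$. The mean of $v'$ over the cap of radius $r$ about $v$ is $c_rv$, with $c_r\in[1/2,1]$. Let $g$ be $c_r^{-1}$ times the average of $\phi_{v'}$ over this cap. Cauchy–Schwarz gives $q_\Sigma(g)\le Cr^{-n}/\tau^2$.

The difference $g-\phi_v$ is $O(r)$, and it vanishes outside a slab containing at most $CNr$ inputs. Hence

$$\tau^2q_\Sigma(\phi_v)\le C(r^{-n}+\tau^2Nr^3)\le Ck.$$

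It follows that $(I+\Sigma)^{-1/2}(I+\hat\Sigma)(I+\Sigma)^{-1/2}$ has mean $I$ and is a sum of $J$ independent positive semidefinite matrices of norm at most $Ck/J$. The matrix Chernoff bound [26] gives $I+\hat\Sigma\succeq\frac12(I+\Sigma)$, except with probability $Ne^{-cJ/k}$. Therefore $q_M(f_0)\le\ell^Cq_\Sigma(f_0)$ w.o.p.

*Approximation of the truth.* Extend $f_0$ to a compactly supported $C^\beta$ function. Let $g$ now be its Littlewood–Paley truncation at frequency $1/r$. The $j$th block has $L^2$ and $L^\infty$ norms at most $C2^{-j\beta}$, so

$$\|f_0-g\|_\infty\le Cr^\beta,\qquad\|g\|^2_{H^{(n+3)/2}}\le C\ell\,r^{2\beta-n-3}.$$

By (A.1), $(w\cdot g)^2\le C\tau^{-2}\|g\|^2_{H^{(n+3)/2}}\,w^\top\Sigma w$. Hence

$$q_\Sigma(f_0)\le CNr^{2\beta}+C\ell\,\tau^{-2}r^{2\beta-n-3}\le C\ell k.$$

Together with (A.8), this gives $q_K(f_0)\le k\ell^C$ w.o.p. The bound on the mean follows because $q_K(f_0)\le CN$ always.

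*The divergence.* Since $\operatorname{tr}R\le\lambda N$, (2.3) shows that every data-free $\nu$ satisfies

$$\mathcal K(\nu)+\mathbb E(-\log Z)\le\mathrm{KL}(\nu\|\bar\pi)+\tfrac12\nu\big(\Gamma(K)+q_K(f_0)\big).\tag{A.9}$$

We have $\mathrm{KL}(\nu_0\|\bar\pi)\le k+Dk\ell^2$, so the right side is at most $k\ell^{C_1}$ for $\nu=\nu_0$. Finally,

$$\mathbb E\mathcal L(f)=e^{-\lambda(1-\lambda)|f-f_0|^2/2}\le1.$$

Thus $\mathbb EZ\le1$, and Jensen's inequality gives $\mathbb E(-\log Z)\ge0$. ∎

### A.5 Change of measure

Let $\nu$ be an approximation and put $F=k\ell^{C_1}+\mathcal K(\nu)$. Completing $\nu$ with the exact output layer does not change its divergence from $\pi$.

The Donsker–Varadhan inequality states that $\nu(G)\le\mathrm{KL}(\nu\|\pi)+\log\pi(e^G)$. With Jensen's inequality and Proposition A.2, it gives

$$\mathbb E\,\nu(G)\le F+\log\mathbb E\,\bar\pi(e^G\mathcal L)\tag{A.10}$$

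for functions $G$ of the network and the data.

**Lemma A.5.** *Let $\delta=\min\{1,\sqrt{F/N}\}$. For every fixed nonzero vector $\psi$,*

$$\mathbb E\,\nu\big(|f-f_0|^2+\Gamma(K)\big)\le\frac{CF}{1-\lambda+\delta},\qquad\mathbb E\,\nu\Big(\frac{(\psi^\top Ry)^2}{q_K(\psi)}\Big)\le CF.$$

*Proof.* Put $\Delta=f-f_0$. Completing the square shows that, for every $H\ge0$,

$$\mathbb E[\mathcal L(f)H(\varepsilon)]=e^{-\lambda(1-\lambda)|\Delta|^2/2}\,\mathbb E\,H(\varepsilon+\lambda\Delta).\tag{A.11}$$

Let $X=\frac\delta2(|\varepsilon|^2-N)$ and $b=\lambda(1-\lambda)+\delta\lambda^2/2$. Then $\mathbb EX=0$ and $(1-\lambda+\delta)/8\le b\le1$. By (A.11),

$$\mathbb E[\mathcal Le^{-X}]=\frac{e^{N\delta/2}}{(1+\delta)^{N/2}}\exp\Big\{-\Big(\lambda(1-\lambda)+\frac{\delta\lambda^2}{1+\delta}\Big)\frac{|\Delta|^2}2\Big\}\le e^{F/4-b|\Delta|^2/2}.$$

Also,

$$\int e^{-b|\Delta|^2/2}\,\mathcal N(0,K)(df)\le e^{-\Gamma(bK)/2}\le e^{-b\Gamma(K)/2}.$$

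Applying (A.10) to $G=\frac b2|\Delta|^2-X$ and to $G=\frac b2\Gamma(K)-X$ proves the first bound.

For the second bound, write $q=q_K(\psi)$. The shift in (A.11) replaces $y$ by $y'=f+\varepsilon-(1-\lambda)\Delta$. Given $\omega$, and with $f\sim\mathcal N(0,K)$, the variable $Y=\psi^\top R(f+\varepsilon)/\sqrt q$ is a centred Gaussian of variance at most one. Since $|R\psi|^2\le\lambda q$,

$$\frac{(\psi^\top Ry')^2}{8q}\le\frac{Y^2}4+\frac{\lambda(1-\lambda)|\Delta|^2}4.$$

Therefore $G=(\psi^\top Ry)^2/(8q)$ satisfies $\mathbb E\bar\pi(e^G\mathcal L)\le\sqrt2$. Now apply (A.10). ∎

## Appendix B. Proofs of Theoretical results

### B.1 Proof of Theorem 4.1

Since $\kappa>1$, we can choose $0<\eta\le1/(12n)$ with $\kappa-3C_2\eta\ge1+3\eta$. This choice depends only on $n,D,s$. By hypothesis, $F\le2k^{1+\eta}$.

In case (i), Lemma A.5 gives $\mathbb E\nu(\Gamma(K))\le C\ell F$. In case (ii), it gives $\mathbb E\nu(\Gamma(K))\le C(F+\sqrt{NF})$, and $N\le k^{1+2\eta}$. In both cases,

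$$\mathbb E\nu(\Gamma(K))\le Ck^{1+2\eta}.$$

Put $T=k^{1+3\eta}$. Markov's inequality gives $\mathbb E\nu(\Gamma(K)>T/4)\le Ck^{-\eta}$.

Let $E$ be the union, over the columns of $\Psi$, of the events in Proposition A.1 with $3\eta$ in place of $\eta$. Then $\bar\pi(E)\le Ce^{-T/8}$, and $E$ does not depend on $y$. Taking $G=\frac T8\mathbf 1_E$ in (A.10) gives

$$\mathbb E\nu(E)\le CF/T\le Ck^{-2\eta}.$$

Thus, outside a set of expected $\nu$-mass at most $Ck^{-\eta}$, every column $\psi$ satisfies

$$q_K(\psi)\le Nk^{-1-3\eta}.\tag{B.1}$$

By (2.2), the conditional law of $\Psi^\top f$ is Gaussian. Its mean differs from $\Psi^\top y$ by $\lambda^{-1}\Psi^\top Ry$. Its covariance differs from $\lambda^{-1}\Psi^\top\Psi$ by $\lambda^{-2}\Psi^\top R\Psi$.

On the set where (B.1) holds, Pinsker's inequality and $\Psi^\top\Psi\succeq(N/B)I$ bound the total variation distance by

$$C\sum_\psi\Big(\frac{|\psi^\top Ry|}{\sqrt N}+\frac{q_K(\psi)}N\Big).$$

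By Cauchy–Schwarz and Lemma A.5, the expected integral of this quantity over that set is at most

$$C\sqrt{Fk^{-1-3\eta}}+Ck^{-1-3\eta}\le Ck^{-\eta}.$$

Elsewhere the distance is at most one. ∎

### B.2 Proof of Theorem 4.2

Part (b) is contained in Lemma A.5, and the bound for $\nu_0$ is Proposition A.2. A $\pi$-invariant kernel cannot increase the divergence from $\pi$. The variational claim holds because the evidence lower bound equals $\log Z-\mathrm{KL}(\nu\|\pi)$, and $\nu_0$ is a product law.

It remains to treat Algorithm 1. Fix the data and $\sigma$, and let $\mathbf E$ average over the inner sampler. Let $\hat Z_j$ be the estimate after step $j$, and let $\hat\nu_j$ be the empirical law of the particles. The unbiasedness identity for SMC [8, 9] states that, for $\varphi\ge0$,

$$\mathbf E[\hat Z_j\hat\nu_j(\varphi)]=\nu_0(\varphi\,G_\sigma^{t_j}\mid\sigma).$$

Taking $\varphi=G_\sigma^{-t_j}$ and using Jensen's inequality gives

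$$\mathbf E\log\hat Z_j\le t_j\,\mathbf E\hat\nu_j(\log G_\sigma).$$

Jensen's inequality also gives

$$\log\hat Z_{j+1}-\log\hat Z_j\ge(t_{j+1}-t_j)\,\hat\nu_j(\log G_\sigma).$$

Together, these show that $t_j^{-1}\mathbf E\log\hat Z_j$ is nondecreasing for $j\ge1$. The second inequality at $j=0$ bounds its first value from below. Hence

$$\mathbf E\log\hat Z\ge\nu_0(\log G_\sigma\mid\sigma).\tag{B.2}$$

Let $Q_\sigma$ be the law of an inner run. The PMMH kernel preserves the extended law $Z^{-1}\hat Z\,\pi_0(d\sigma)Q_\sigma$, whose marginal for $\sigma$ and the returned particle is $\pi$ [2]. The chain starts from $\nu_0(d\sigma)Q_\sigma$.

Writing $\nu_0^\sigma$ for the initial law of $\sigma$, the initial divergence on the extended space is

$$\mathrm{KL}(\nu_0^\sigma\|\pi_0)+\log Z-\int\mathbf E\log\hat Z\;d\nu_0^\sigma\le\mathrm{KL}(\nu_0\|\pi),$$

by (B.2). Neither the PMMH steps nor marginalization can increase it. ∎

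### B.3 Proof of Corollary 4.1

Condition on the event that the inputs satisfy Assumption 2.1 and $|\psi|^2\ge NP(\psi^2)/2$. Its probability tends to one. On this event, $F\le2k\ell^{C_1}$.

For a fixed network, put $\bar\Delta=\bar f-f_0$, $Y=\psi\bar\Delta$ and $t=1/(4\ell)$. Both functions are uniformly bounded on $\mathbb B$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$P\big(\exp\{\pm t(Y-P(Y))-t\bar\Delta^2\}\big)\le1-(t-Ct^2)P(\bar\Delta^2)\le1.$$

The noise average of $\mathcal L$ is at most $\exp\{-t\sum_i\bar\Delta(x_i)^2\}$.

Apply (A.10) to $G=t\,|\sum_i(Y(x_i)-P(Y))|$, and then average over the inputs using Jensen's inequality. The expected value of $\nu(G)$ is at most $CF$.

Clipping changes the output by $|f-\bar f|\le(f-f_0)^2$ pointwise. With Lemma A.5, this shows that

$$\Big|N\int\psi\bar\Delta\,dP-\psi\cdot(f-f_0)\Big|$$

has expectation at most $C\ell F$. This is $o(\sqrt N)$ because $\beta>n/2$.

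The variable in the corollary therefore equals $N^{-1/2}\psi\cdot(f-y)+o_{\mathbb P}(1)$. Theorem 4.1 and the law of large numbers for $|\psi|^2/N$ complete the proof. ∎

### B.4 Proof of Theorem 4.3

Here $\bar s=s$ and $\kappa<1$. The condition on $\beta$ gives $\tau\le C$ and $k\le C\sqrt N$. Take $\rho$ as in the proof of Proposition A.1.

*The approximation.* Let $\mathcal B$ be the set of $v$ whose hyperplane $\{x:v\cdot(x,1)=0\}$ lies at distance between $\frac12$ and $\frac12+\rho$ from the origin. For standard Gaussian $v$, both $\mathbb P(v\in\mathcal B)$ and the mean of $|v|^2\mathbf 1_{\mathcal B}(v)$ are at most $C\rho$.

Let $\nu$ be $\nu_0$ conditioned on $v_j\notin\mathcal B$ for all $k<j\le k/\rho$. Then

$$\nu\le e^{Ck}\nu_0,\qquad\mathrm{KL}(\nu\|\bar\pi)\le Ck\ell^2.$$

The neurons remain independent, each with density at most $2$ relative to its law under $\nu_0$. For $D=2$, the proof of Lemma A.4 uses only item 3 at the output layer, and the relevant means and failure probabilities at most double. Its conclusions therefore hold under $\nu$.

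Fix $0<\eta\le1/(4n)$ with $C_2\eta<1-\kappa$, and put $\bar q=Nk^{-\kappa+C_2\eta}$. For inputs satisfying Assumption 2.1, Proposition A.1 gives

$$\nu(q_K(\psi)>\bar q)\le e^{-c\ell^2}+2\exp(Ck-k^{1+\eta}/8).$$

Since $q_K(\psi)\le N$, it follows that $\nu(q_K(\psi))\le2\bar q$.

Set $t_N=(k/\bar q)^{1/2}$. Then $t_N^2\le k^{1+\kappa}/N\to0$. For $f_0=t_N\psi$, (A.9) gives $\mathcal K(\nu)\le k\ell^C$.

*A direction missed by the remaining neurons.* Choose a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and set

$$H(b)=\chi\big((|b|-\tfrac12)/\rho\big).$$

Define a radial Schwartz function $U$ by $\hat U(\zeta)=-|\zeta|^2\hat H(|\zeta|)$. By the Fourier slice theorem, the integral of $U$ over the hyperplane $\{e\cdot x=b\}$ equals $H''(b)$.

The support theorem [11] states that a Schwartz function vanishes outside a ball if its integrals vanish over all hyperplanes missing that ball. For $n=1$ this is immediate. Hence $U$ is supported in $\mathbb B$.

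Integration by parts gives

$$\int U=0,\qquad\int U(x)(e\cdot x-b)_+\,dx=H(b),\qquad\int U\psi=2n\int H=c\rho.$$

In particular, $|\int U\phi_v|\le C|v|\mathbf 1_{\mathcal B}(v)$. Since $|\hat H(u)|\le2\rho|\hat\chi(\rho u)|$, Plancherel's theorem gives $\|U\|_2^2\le C\rho^{-n-2}$.

Put $w_i=U(x_i)-N^{-1}\sum_{i'}U(x_{i'})$, so that $w\cdot\mathbf 1=0$. For any fixed bounded $g$, the mean square over the inputs of

$$w\cdot g-\frac N{\mathrm{vol}(\mathbb B)}\int Ug$$

is at most $CN\rho^{-n-2}\|g\|_\infty^2$. Because $N\rho^{n+4}=Nk^{-\kappa}\to\infty$, we have $w\cdot\psi\ge cN\rho$ with probability tending to one.

On the event that the leading activations vanish,

$$w^\top(I+K)w=|w|^2+\sigma^4\sum_{j>k}j^{-2s}(w\cdot\phi_{v_j})^2.$$

Only the neurons $j>k/\rho$ in this sum can lie in $\mathcal B$. The mean of the right side, over the inputs and $\nu$, is therefore at most

$$C(1+\tau^2)N\rho^{-n-2}+C\sigma_N^4(k/\rho)^{1-2s}\rho N^2\le CN\rho^{-n-2},$$

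where we used (2.4) and (A.3). By Markov's inequality, with probability tending to one,

$$q_K(\psi)\ge\frac{(w\cdot\psi)^2}{w^\top(I+K)w}\ge\frac{cN\rho^{n+4}}\ell=\frac{cNk^{-\kappa}}\ell.$$

*The bias.* By (2.2),

$$\psi\cdot(f-f_0)=-\lambda^{-1}t_N\,\psi^\top R\psi+\psi^\top(I-\lambda^{-1}R)\varepsilon+Y,$$

where $Y$ is conditionally centred with variance at most $2N$. Under $\nu$, the matrix $R$ is independent of $\varepsilon$, so the middle term has variance at most $N$. With probability tending to one, the first term is at most

$$-c\,\ell^{-1}\sqrt N\,k^{(1-\kappa-C_2\eta)/2}.$$

The exponent of $k$ is positive. Hence $N^{-1/2}\psi\cdot(f-f_0)\to-\infty$ in probability, and every fixed upper quantile of $\psi\cdot f$ lies below $\psi\cdot f_0$ with probability tending to one. ∎

## Appendix C. Future research directions

- For $D\ge3$, nonlinearities in the upper layers may fill the gap constructed in Theorem 4.3. We do not know whether depth raises the threshold.
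- For $s\ge s^*$, calibration of the exact posterior is open. Above $s^*$ and with one hidden layer, a proof would need more information than our KL bound.
- Pointwise predictions and classification likelihoods are the next cases needed for the applications in [6].
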